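# Second order subexponentiality and the Pakes–Veraverbeke theorem on critical Galton–Watson trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the equation $X\overset{d}{=}(\xi+X_1+\dots+X_N)^+$, which describes parking and runoff on a critical Galton–Watson tree. Here $N$ has mean one, variance $\sigma^2>0$ and an exponential moment. The input $\xi$ is independent of $N$ and unbounded above, with finite negative mean and $E(\xi^+)^2<\infty$. The first order subexponential terms cancel in this equation, so the second order term determines the tail of $X$. In the subcritical phase $\theta:=-E\xi-\sigma^2EX>0$, we prove that $P(X>x)\sim\theta^{-1}\int_x^\infty P(\xi>y)\,dy$ if and only if the integrated tail distribution of $\xi$ belongs to $\mathscr S^*$. The corresponding local relation holds if and only if this distribution is second order subexponential in the sense of Lin. Both conditions are strictly stronger than their counterparts for the supremum of a random walk.

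## 1. Introduction

Let $N$ be a counting variable with $p_n=P(N=n)$, whose generating function $\phi$ is analytic at $1$. Let $X_1,X_2,\dots$ be independent of each other and of $N$, with a common distribution $F$ on $[0,\infty)$ of mean $\mu$. The sum $S_N=X_1+\dots+X_N$ has the subordinated distribution $G=\phi(F)=\sum_np_nF^{n*}$.

For $F$ in the subexponential class $\mathscr S$, Chistyakov [4] proved that $\overline G(x)\sim EN\,\overline F(x)$. When $\mu<\infty$, Omey and Willekens [18] found the next term under conditions on a density. Lin [17] dispensed with the density by introducing the second order subexponential class $\mathscr S_2$, on which
$$\overline G(x)-EN\,\overline F(x)\sim\mu\,E[N(N-1)]\,F(x,x+1].\tag{1.1}$$
Watanabe [21] extended this to infinitely divisible laws. In these works (1.1) is a correction to a known approximation. This paper treats a problem in which it is the leading term, and in which $\mathscr S_2$ is exactly the class needed for a first order result.

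Let $\xi$ be independent of $N$ and the $X_i$, with distribution $B$ and mean $-a<0$. Consider the equation
$$X\overset{d}{=}(\xi+X_1+\dots+X_N)^+,\qquad EN=1,\tag{1.2}$$
for the distribution $F$ of $X$. For $x\ge0$ put $J(x)=\int_x^\infty\overline B(y)\,dy$, and let $B_I$ be the distribution with tail $J(x)/J(0)$.

If $N\equiv1$, then (1.2) is Lindley's equation and $X$ is the supremum of a random walk. By Pakes [19], Veraverbeke [20] and Korshunov [15],
$$\overline F(x)\sim J(x)/a\iff B_I\in\mathscr S.\tag{1.3}$$
For long-tailed non-lattice $B$, Asmussen et al. [3] and Foss and Zachary [11] showed that
$$F(x,x+t]\sim t\,\overline B(x)/a\ \text{ for all }t>0\iff B\in\mathscr S^*,\tag{1.4}$$
where $\mathscr S^*$ is the class of Klüppelberg [14].

If $\sigma^2=\operatorname{Var}N>0$, then $X$ is the flux leaving the root of a critical Galton–Watson tree. This quantity arises in the parking model of Lackner and Panholzer [16] and Goldschmidt and Przykucki [12], and in the runoff model of Jones [13]. Curien and Hénard [8] located the phase transition for parking. Contat [7] proved that the subcritical flux has an exponential moment when the car arrivals have one. For particular offspring laws and integer input the generating function of $F$ is explicit [12, 13], but we know of no analogue of (1.3) or (1.4) on trees. Heavy-tail results for related branching equations, such as those of Asmussen and Foss [1], assume $EN<1$ and contain a factor $1/(1-EN)$.

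When $EN=1$, Chistyakov's theorem applied to (1.2) gives only $\overline F\sim\overline F$. A formal application of (1.1) gives instead
$$\overline F(x)\approx\overline F(x)+\overline B(x)-\theta F(x,x+1],\qquad\theta:=a-\sigma^2\mu.\tag{1.5}$$
This suggests that (1.3) and (1.4) hold with $\theta$ in place of $a$. It is not a proof, since nothing is known beforehand about the local behaviour of $F$.

We determine exactly when these two relations hold, for $\sigma^2>0$ and $\theta>0$. The answer differs from that for a random walk:

| | tail relation | local relation |
|---|---|---|
| $N\equiv1$ (known) | $B_I\in\mathscr S$ | $B\in\mathscr S^*$ |
| $\sigma^2>0$ (Theorems 2.1 and 2.2) | $B_I\in\mathscr S^*$ | $B_I\in\mathscr S_2$ |

An example shows that branching can change even the order of the tail, for an input that satisfies both classical conditions. We do not study the phases $\theta\le0$ beyond showing that the two relations fail there, and we do not treat heavy-tailed $N$. Section 2 states the results and Section 3 proves them.

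## 2. Main results

A function $w$ is *long-tailed* if $w(x+y)\sim w(x)$ for every $y$. A distribution is *heavy-tailed* if it has no finite exponential moment of positive order. A distribution $H$ belongs to $\mathscr S^*$ if $m_H=\int_0^\infty\overline H(y)\,dy<\infty$ and
$$\int_0^x\overline H(x-y)\overline H(y)\,dy\sim2m_H\overline H(x).$$
In that case $H$ and its integrated tail distribution are subexponential [14].

**Definition 2.1** (Lin [17]). A distribution $H$ on $[0,\infty)$ with $m_H<\infty$ belongs to $\mathscr S_2$ if two conditions hold. First, for every $t>0$ the function $H(x,x+t]$ is long-tailed and $H^{2*}(x,x+t]\sim2H(x,x+t]$. Second,
$$\overline{H^{2*}}(x)-2\overline H(x)\sim2m_HH(x,x+1].\tag{2.1}$$

The following assumptions are in force for the rest of the paper.

* $EN=1$, $\sigma^2=E[N(N-1)]>0$, and $\phi$ is analytic at $1$.
* $E\xi=-a\in(-\infty,0)$, $E(\xi^+)^2<\infty$, and $\overline B(x)>0$ for all $x$.

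The Galton–Watson tree with offspring law $\{p_n\}$ is almost surely finite. Iterating (1.2) along it shows that there is exactly one solution $F$. We write $\mu\in(0,\infty]$ for its mean and $\theta=a-\sigma^2\mu$. Let $\mathbb G$ be the closed subgroup of $\mathbb R$ generated by the support of $B$. It is either $\mathbb R$ or $d\mathbb Z$, and it carries $F$.

We begin with a criterion for $B_I\in\mathscr S_2$.

**Proposition 2.1.** *We have $B_I\in\mathscr S_2$ if and only if*
$$\int_0^{x/2}\overline B(x-y)J(y)\,dy\sim\overline B(x)\int_0^\infty J(y)\,dy.\tag{2.2}$$
*In this case $B\in\mathscr S^*$, $B_I\in\mathscr S^*$ and $J(x/2)^2=o(\overline B(x))$.*

The condition $\theta>0$ can be checked as follows.

**Proposition 2.2.** *Assume $E\xi^2<\infty$.*

*(1) If $a^2>\sigma^2\operatorname{Var}\xi$, then $\theta>0$.*

*(2) If $\xi=L-1$ with $L\in\{0,1,\dots\}$, put $\Theta=a^2-\sigma^2E[L(L-1)]$. If $\xi=L-\tau$ with $L\ge0$ and $\tau$ an independent exponential variable, put $\Theta=a^2-\sigma^2EL^2$. In both cases $\theta>0$ if and only if $\Theta>0$, and then $\theta=\sqrt\Theta$.*

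The first case of (2) is due to Curien and Hénard [8]. Our proof follows the variance heuristic of [12].

The next result needs no regularity of $B$.

**Proposition 2.3.** *If $B$ is heavy-tailed and $\mu<\infty$, then $\limsup_{x\to\infty}J(x)/\overline F(x)=\theta$.*

We now state the two main results.

**Theorem 2.1.** *The following assertions are equivalent.*

*(1) $\theta>0$ and $B_I\in\mathscr S^*$.*

*(2) $\theta>0$ and $F\in\mathscr S^*$.*

*(3) $\theta>0$ and*
$$\overline F(x)\sim\frac1\theta\int_x^\infty\overline B(y)\,dy.\tag{2.3}$$

*(4) $B$ is heavy-tailed and $\overline F(x)/J(x)$ has a finite limit.*

**Theorem 2.2.** *The following assertions are equivalent.*

*(1) $\theta>0$ and $B_I\in\mathscr S_2$.*

*(2) $\theta>0$ and, for every positive $t\in\mathbb G$,*
$$F(x,x+t]\sim\frac t\theta\,\overline B(x).\tag{2.4}$$

*(3) There is $c\in(0,\infty)$ such that $F(x,x+t]\sim ct\,\overline B(x)$ for every positive $t\in\mathbb G$.*

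**Remark 2.1.** The assumption $E(\xi^+)^2<\infty$ excludes no case with $\theta>0$. Lemma 3.2 below does not use it, and shows that it follows from $\mu<\infty$.

**Remark 2.2.** Suppose that $\overline B$ is long-tailed and eventually log-convex. Then $\overline B(x-y)/\overline B(x)\le C\,\overline B(y)/\overline B(2y)$ for $0\le y\le x/2$. By dominated convergence, (2.2) holds whenever $J(y)\overline B(y)/\overline B(2y)$ is integrable. This covers Pareto tails of index greater than $2$, lognormal tails, and Weibull tails with parameter in $(0,1)$.

In the parking model, $L$ cars arrive at each vertex, each vertex holds one car, and $\xi=L-1$. Suppose that $\Theta>0$ and $\{p_n\}$ is aperiodic. Then the flux of the tree conditioned to have $n$ vertices converges in law, as $n\to\infty$, to a finite variable $X_\infty$ [8].

**Corollary 2.1.** *In the parking model, let $P(L>x)$ be long-tailed and let $\Theta>0$.*

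*(1) $P(X>n)\sim\Theta^{-1/2}\sum_{j>n}P(L>j)$ if and only if $B_I\in\mathscr S^*$.*

*(2) $P(X=n)\sim\Theta^{-1/2}P(L>n)$ if and only if $B_I\in\mathscr S_2$.*

*(3) If $\{p_n\}$ is aperiodic and $B_I\in\mathscr S^*$, then $P(X_\infty>n)\sim\dfrac{\sigma^2}{2\Theta}E\big[((L-n)^+)^2\big]$.*

Finally, we show that the conditions in the two theorems are strictly stronger than the classical ones.

**Example 2.1.** For $n\ge3$ let $s_n=\exp(3^n)$, and choose either

(a) $K_n=s_n/\log s_n$, or (b) $K_n=\log^2s_n$.

Define
$$b_0(x)=\frac{s_n^{-5/2}}{\min\{1+(x-s_n)/\log s_n,\ K_n\}}\qquad\text{for }s_n\le x\le s_nK_n^{2/5},$$
and $b_0(x)=\min\{1,x^{-5/2}\}$ for all other $x\ge0$. Let $P(\xi=-1)=1-\delta$ and $\overline B(x)=\delta b_0(x)$ for $x\ge0$. For any given $N$, Proposition 2.2(1) gives $\theta>0$ when $\delta$ is small.

In both cases $B\in\mathscr S^*$, so the relations in (1.3) and (1.4) hold for the random walk. On the tree, $\overline F(s_n)/J(s_n)\to\infty$ in case (a). In case (b), (2.3) holds but (2.4) fails. These claims are verified at the end of Section 3.

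## 3. Proofs

Limits are taken as $x\to\infty$ unless stated otherwise. As in [17], if $f$ also depends on a parameter $A$, then $f=o(w)$ means $\lim_{A\to\infty}\limsup_{x\to\infty}|f|/w=0$. The letters $C$ and $c$ denote positive constants that may change from line to line.

An integrable function is identified with the measure having it as density, and $\langle\kappa\rangle$ is the total mass of $\kappa$. On $[0,\infty)$ put
$$T=\overline F,\qquad b=\overline B,\qquad R=\overline G-\overline F,\qquad R_2=\overline{F^{2*}}-2\overline F.$$
These functions and $J$ are set to zero on $(-\infty,0)$. Put $k(y)=P(\xi\le y)1_{\{y<0\}}$ and $a_\pm=E\xi^\pm$, so that $\langle b\rangle=a_+$ and $\langle k\rangle=a_-$.

Let $B^+$ be the law of $\xi^+$. We have $p_0>0$ and $F\ge p_0B^+$ as measures. In particular $F\{0\}>0$ and $b\le T/p_0$.

Let $X$, $\xi$ and $Z$ be independent, where $Z$ has law $\phi'(F)$. Then $EZ=\sigma^2\mu$ and, for $f\ge0$,
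$$E\sum_{i=1}^Nf(X_i,S_N-X_i)=Ef(X,Z).\tag{3.1}$$
Finally, define
$$\psi(z)=\frac{\phi(z)-z}{(1-z)^2}=\sum_{n\ge0}E(N-n-1)^+z^n,\qquad W=T*T*\psi(F).$$
The series $\psi$ has non-negative coefficients and radius of convergence greater than one, and $\psi(1)=\sigma^2/2$.

**Lemma 3.1.** *Let $\mu<\infty$. Then $R=R_2*\psi(F)$, and for all real $x$,*
$$\int_x^\infty R_2=T*T(x),\qquad\int_x^\infty R=W(x).\tag{3.2}$$
*For $x\ge0$, with $\Pi(x)=P(\max_{i\le N}X_i\le x<S_N)$,*
$$R_2(x)=2\int_{(x/2,x]}T(x-z)\,F(dz)-T(x/2)^2,\tag{3.3}$$
$$R(x)\ge\Pi(x)-\tfrac12\sigma^2T(x)^2.\tag{3.4}$$
*These statements hold for every distribution on $[0,\infty)$ with finite mean. For the solution of (1.2) we also have, on $[0,\infty)$,*
$$k*F=b*F+B*R,\tag{3.5}$$
$$k*T=J+b*T+B*W.\tag{3.6}$$

**Proof.** The Laplace transforms of $R_2$ and $R$ are $-s\widehat T(s)^2$ and $-s\widehat T(s)^2\psi(\widehat F(s))$. Together with $\langle R_2\rangle=\langle R\rangle=0$, this gives the first assertion and (3.2).

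If $X_1+X_2>x$, then at least one summand exceeds $x/2$, and inclusion–exclusion gives (3.3). Bonferroni's inequality for $P(\max_{i\le N}X_i>x)$ gives (3.4).

By (1.2), $T(x)=P(X+\xi>x)+B*R(x)$ for $x\ge0$. Moreover,
$$T(x)-P(X+\xi>x)=P(X+\xi\le x<X)-P(X\le x<X+\xi)=k*F(x)-b*F(x).$$
This proves (3.5). Integrating it over $(x,\infty)$ gives (3.6). ∎

Let $g$ and $w$ be positive non-increasing functions on $[0,\infty)$, with $g$ integrable. We write $w\in\mathcal R(g)$ if
$$\int_0^{x/2}w(x-y)g(y)\,dy\sim\langle g\rangle w(x).$$
For $x\ge2$ the integral is at least $w(x)\int_0^{x/2}g+(w(x-1)-w(x))\int_1^{x/2}g$. Hence $w\in\mathcal R(g)$ if and only if
$$w\text{ is long-tailed and }\int_A^{x/2}w(x-y)g(y)\,dy=o(w(x)).\tag{3.7}$$
The conditions $B\in\mathscr S^*$, $B_I\in\mathscr S^*$ and (2.2) read $b\in\mathcal R(b)$, $J\in\mathcal R(J)$ and $b\in\mathcal R(J)$, respectively. We put
$$I_A(x)=\int_A^{x/2}b(x-y)J(y)\,dy.$$

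**Proof of Proposition 2.1.** Since $b$ is monotone, either condition implies that $b$ is long-tailed, so we assume this. By the Cauchy–Schwarz inequality,
$$J(x)^2\le b(x)\,E\big[((\xi-x)^+)^2\big]=o(b(x)).\tag{3.8}$$
By (3.3) applied to $B_I$, relation (2.1) for $B_I$ says that $2I_0(x)-J(x/2)^2\sim2\langle J\rangle b(x)$. Equivalently,
$$2I_A(x)-J(x/2)^2=o(b(x)).$$
Now $I_A(x)\ge J(x/2)\{J(x/2)-J(x-A)\}$. Using $uv\le u^2/4+v^2$, we get
$$J(x/2)^2\le\tfrac43\{I_A(x)+J(x-A)^2\}.$$
In view of (3.8), relation (2.1) is therefore equivalent to $I_A=o(b)$, that is, to (2.2). It also implies $J(x/2)^2=o(b(x))$.

Subtracting (2.1) at $x+t$ from (2.1) at $x$ gives the local condition of Definition 2.1. Integrating (2.1) and using (3.2) gives $B_I\in\mathscr S^*$. Since $b\le CJ$, (3.7) gives $B\in\mathscr S^*$. ∎

**Proof of Proposition 2.2.** Put $\gamma=a$ in part (1), and $\gamma=1$ or $\gamma=2E\tau$ in the two cases of part (2). Put $\Theta=a^2-\sigma^2(E\xi^2-\gamma a)$. This agrees with the definitions in (2), and equals $a^2-\sigma^2\operatorname{Var}\xi$ in (1).

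Let $\mathcal TH$ be the law of $(\xi+S_N)^+$ when the summands have law $H$. For $s\in(0,1)$ set
$$H_0=\delta_0,\qquad H_{n+1}=(1-s)H_n+s\,\mathcal TH_n.$$
The map $\mathcal T$ is weakly continuous and stochastically monotone. So $H_n$ increases to a fixed point dominated by $F$, which must be $F$, and $\mathcal TH_n$ dominates $H_n$. Each $H_n$ has a finite second moment. The means satisfy $\mu_n\uparrow\mu$ and $\mu_{n+1}-\mu_n\le sa_+$.

Let $Y=(\xi+S_N)^-$, with summands of law $H_n$. Comparing the first two moments of $\mathcal TH_n$ and $H_n$ gives
$$EY\ge a,\qquad E\xi^2-2a\mu_n+\sigma^2\mu_n^2\ge EY^2.$$
In part (1) we have $EY^2\ge a^2$. In part (2) we have $EY^2=\gamma EY$, either because $Y\in\{0,1\}$ or by lack of memory. In all cases $(a-\sigma^2\mu_n)^2\ge\Theta$.

Let $\Theta>0$ and take $s$ small. The sequence $a-\sigma^2\mu_n$ starts at $a>0$ and cannot jump across $(-\sqrt\Theta,\sqrt\Theta)$. Hence $\theta\ge\sqrt\Theta>0$.

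Conversely, let $\theta>0$ and define $Y$ with summands of law $F$. Let $f,\beta,\iota$ be the characteristic functions of $X,\xi,-Y$. Then $\beta\,\phi(f)=f+\iota-1$, that is,
$$\beta\,(f-1)^2\psi(f)+(\beta-1)(f-1)+\beta-\iota=0.$$
Expanding to second order at the origin gives $EY=a$ and $\sigma^2\mu^2-2a\mu+E\xi^2-EY^2=0$. In the cases of part (2), this says $\theta^2=\Theta$. ∎

**Lemma 3.2.** *If $\mu<\infty$, then*
$$(1-T(x))\,J(x)+\overline B(2)\,F(x-1,x]\le(\theta+o(1))\,T(x).$$
*In particular $\theta\ge0$ and $J\le CT$.*

**Proof.** By (3.2), for $u\ge0$,
$$W(u)=E\Big[(S_N-u)^+-\sum_{i\le N}(X_i-u)^+\Big],$$
and the integrand is non-negative. Fix $K\ge1$ and restrict the expectation to the disjoint events $\{i\le N,\ X_i>K,\ S_N-X_i\le K\}$. By (3.1), for $u\ge2K$,
$$W(u)\ge E\big[(X+Z-u)^+-(X-u)^+;\ Z\le K\big].$$
Put $\eta=\xi+Z1_{\{\xi\le K,\,Z\le K\}}$. For $x\ge3K$, (1.2) now gives
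$$E(X-x)^+=E(X+\xi-x)^++EW(x-\xi)\ge E(X+\eta-x)^+.$$
For every real $y$, monotonicity of $\overline F$ gives
$$E(X+y-x)^+-E(X-x)^+=\int_{x-y}^x\overline F(u)\,du\ \ge\ yT(x)+(y-x)^+(1-T(x))+1_{\{y\ge2\}}F(x-1,x].$$
Set $y=\eta$, take expectations and use $\eta\ge\xi$. The left side of the asserted inequality is then at most $-E\eta\cdot T(x)$. Since $-E\eta\to\theta$ as $K\to\infty$, the lemma follows. ∎

**Proof of Proposition 2.3.** Let $\ell=\limsup J/T$. By Lemma 3.2, $\ell\le\theta$.

For the reverse inequality we use the test functions of Foss and Korshunov [10] and Denisov, Foss and Korshunov [9]. The following is proved in [9]. For a heavy-tailed distribution $\pi$ on $[0,\infty)$ and $\delta>0$, there is a non-decreasing concave function $\chi\ge0$ with
$$\int e^{\chi}d\pi\le1+\delta,\qquad\int xe^{\chi(x)}\pi(dx)=\infty.$$
We may take $\chi(0)=0$, and necessarily $\chi'(x)\to0$. We apply this with $\pi$ proportional to $T+b+F+B^+$ and with $\delta$ small.

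For $t>0$ put
$$\rho(x)=\min(x,t)\,e^{\chi(x)},\qquad m(\kappa)=\int e^\chi d\kappa,\qquad r(\kappa)=\int\rho\,d\kappa.$$
By subadditivity, non-negative measures on $[0,\infty)$ satisfy
$$m(\kappa*\lambda)\le m(\kappa)m(\lambda),\qquad r(\kappa*\lambda)\le r(\kappa)m(\lambda)+m(\kappa)r(\lambda).\tag{3.9}$$
We have $0\le\rho'\le e^\chi+\rho\chi'$ and $b+J\le CT$. So for every $\varepsilon>0$, uniformly in $t$,
$$r(F)+r(B^+)+r(b)=\int\rho'\,(T+b+J)\le C_\varepsilon+\varepsilon\,r(T).$$
As $t\to\infty$ we have $r(\pi)\to\infty$. Hence $r(T)\to\infty$, and the left side above is $o(r(T))$.

Integrate (3.6) against $\rho$ and let $t\to\infty$. For fixed $y$, $\rho(u-y)/\rho(u)\to1$ as $u\to\infty$, uniformly in $t$. So the left side is at least $(a_--o(1))\,r(T)$. Since $\rho$ is non-decreasing, the right side is at most $r(J)+r(b*T)+r(B^+*W)$. Applying (3.9) and dividing by $r(T)$ gives
$$a_-\le\ell+m(b)+2\,m(B^+)\,m(T)\,\psi(m(F)).$$
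As $\delta\to0$, the right side tends to $\ell+a_++\sigma^2\mu$. Thus $\ell\ge\theta$. ∎

In the next two lemmas we fix $g\in\mathcal R(g)$ and $g_1\in\mathcal R(g)$. Let $\mathcal W$ be the set of non-zero combinations of $g$ and $g_1$ with non-negative coefficients. Both properties in (3.7) hold uniformly over $w\in\mathcal W$, and so does the bound $w(x)\le Cw(x+1)$. For a finite signed measure $\kappa$ on $[0,\infty)$, put
$$\|\kappa\|_w=\sup_{x\ge0}\frac{|\kappa|[x,x+1]}{w(x)}.$$

**Lemma 3.3.** *Let $\kappa,\lambda$ be finite non-negative measures on $[0,\infty)$. The following bounds hold with constants independent of $w\in\mathcal W$.*

*(1) There is a bounded function $\varepsilon(A)$, tending to zero as $A\to\infty$, such that for all $x,A\ge0$,*
$$(\kappa\otimes\lambda)\{(y,z):A\le y\le z,\ x\le y+z\le x+1\}\le\varepsilon(A)\,\|\kappa\|_g\|\lambda\|_w\,w(x).\tag{3.10}$$
*Consequently $\|\kappa*\lambda\|_w\le C(\|\kappa\|_g\|\lambda\|_w+\|\kappa\|_w\|\lambda\|_g)$, and $\kappa*g\le C\|\kappa\|_g\,g$ pointwise.*

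*(2) If $\|\kappa\|_g<\infty$ and $r>\langle\kappa\rangle$, then $\|\kappa^{n*}\|_w\le C_{\kappa,r}\,r^n\|\kappa\|_w$ for all $n\ge1$.*

**Proof.** (1) Split the set according to $y\in[j,j+1)$. The left side of (3.10) is at most
$$2\|\kappa\|_g\|\lambda\|_w\sum_{A-1<j\le(x+1)/2}g(j)\,w((x-j-1)^+).$$
A term with $j\ge2$ is at most $C\int_{j-2}^{j-1}g(y)w(x-y)\,dy$. The terms with $j\le1$ are at most $Cw(x)$, and they are absent when $A\ge2$. The sum is empty unless $x>2A-3$. So (3.10) follows from (3.7).

Taking $A=0$ gives the norm inequality. The pointwise bound follows from it, because $g(u)\le C\int_u^{u+1}g$.

(2) For $w=g$ this is the local Kesten bound, as in [2]; we recall the argument. In $\kappa*\kappa^{n*}$, separate the cases where one of the two variables is smaller than $A$. For $x\ge A$ this gives
$$\kappa^{(n+1)*}[x,x+1]\le\big(\langle\kappa\rangle\|\kappa^{n*}\|_g+\langle\kappa\rangle^n\|\kappa\|_g\big)g(x-A)+2\varepsilon(A)\|\kappa\|_g\|\kappa^{n*}\|_g\,g(x).$$
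Choose $A$ and then $x_0$ large, and use the trivial bound $\langle\kappa\rangle^{n+1}$ for $x\le x_0$. We obtain $\|\kappa^{(n+1)*}\|_g\le r\|\kappa^{n*}\|_g+C\langle\kappa\rangle^n$. Hence $\|\kappa^{n*}\|_g\le Cr^n$.

For general $w$, put $\alpha_n=r^{-n}\|\kappa^{n*}\|_w$. By part (1), $\alpha_n\le C(\alpha_{\lfloor n/2\rfloor}+\alpha_{\lceil n/2\rceil})$ for $n\ge2$. So $\alpha_n/\alpha_1$ grows at most polynomially, uniformly in $w$. This suffices, since $r>\langle\kappa\rangle$ was arbitrary. ∎

Now fix $x_n\to\infty$ and $w_n\in\mathcal W$ with $\inf_nw_n(0)>0$. Write $D\kappa$ for the vague limit on $\mathbb R$ of $\kappa(x_n+\cdot)/w_n(x_n)$, when it exists. Let $\mathcal D$ be the set of finite signed measures on $[0,\infty)$ for which $D\kappa$ exists, $\|\kappa\|_g<\infty$ and $\sup_n\|\kappa\|_{w_n}<\infty$. For such $\kappa$ we have $\sup_y|D\kappa|[y,y+1]<\infty$. We denote Lebesgue measure by $\Lambda$.

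The next lemma is a version along sequences of the calculus of Chover, Ney and Wainger [6].

**Lemma 3.4.** *(1) If $\kappa,\lambda\in\mathcal D$, then $\kappa*\lambda\in\mathcal D$ and $D(\kappa*\lambda)=\kappa*D\lambda+\lambda*D\kappa$.*

*(2) If $F\in\mathcal D$, then $\psi(F)\in\mathcal D$ and $D\psi(F)=\psi'(F)*DF$. The same holds for $\phi$.*

*(3) If $\lambda\in\mathcal D$ and $\kappa$ is a finite signed measure on $(-\infty,0]$, then $D(\kappa*\lambda)=\kappa*D\lambda$. If also $B^+\in\mathcal D$ and $DB^+=0$, then $D(B*\lambda)=B*D\lambda$.*

**Proof.** (1) The norm bounds follow from Lemma 3.3(1). Let $f$ be continuous with compact support, and consider
$$\frac1{w_n(x_n)}\iint f(y+z-x_n)\,\kappa(dy)\lambda(dz).$$
By dominated convergence, the part with $y<A$ tends to $\int_{[0,A)}\kappa(dy)\int f(y+z)\,D\lambda(dz)$. The part with $z<A$ is symmetric. The rest is $O(\varepsilon(A))$ by (3.10). Let $A\to\infty$.

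(2) By part (1), $DF^{j*}=jF^{(j-1)*}*DF$. Lemma 3.3(2) allows us to sum over $j$.

(3) The first assertion follows by dominated convergence, since $w_n$ is non-increasing. For the second, note that $B-B^+$ is carried by $(-\infty,0]$. ∎

The main step towards Theorem 2.1 is the following bound. We do not yet know that $T$ is long-tailed, so we first smooth (3.6) with an exponential kernel.

**Lemma 3.5.** *If $\theta>0$ and $B_I\in\mathscr S^*$, then $T\le CJ$.*

**Proof.** We use Lemma 3.3 with $g=g_1=J$. Let $\mathcal A$ be the set of finite non-negative measures on $[0,\infty)$ with $\|\kappa\|_J<\infty$. It is closed under convolution. It contains $b$, $B^+$ and every such measure with an exponential moment. Each $\kappa\in\mathcal A$ satisfies $\kappa*J\le CJ$. In this proof, the constants multiplying $J$ may depend on the parameters $\epsilon$ and $A$ introduced below.

*Step 1: smoothing.* Let $0<\epsilon\le1$. Put $q(x)=\epsilon e^{-\epsilon x}1_{\{x\ge0\}}$ and $V=T*q$. Then $q\le CJ$, and for $x,y\ge0$,
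$$V(x)\le1,\qquad V(x+y)\ge e^{-\epsilon y}V(x),\qquad T(x)\le V(x)+e^{-\epsilon x}.\tag{3.11}$$
By (3.2) and (3.4),
$$W(x+y)\le W(x)+\tfrac12\sigma^2\int_x^\infty T^2,$$
and the last term is $o(T(x))$. Hence $B*W\le B^+*W+\epsilon T+CJ$ on $[0,\infty)$. Also,
$$\int_0^xq(x-u)T(u+y)\,du=V(x+y)-e^{-\epsilon x}V(y)\ge e^{-\epsilon y}V(x)-e^{-\epsilon x}.$$
Convolving (3.6), restricted to $[0,\infty)$, with $q$ therefore gives
$$a_\epsilon V\le CJ+b*V+B^+*W*q,\qquad a_\epsilon:=\int_0^\infty e^{-\epsilon y}k(-y)\,dy-\epsilon.\tag{3.12}$$
As $\epsilon\to0$ we have $a_\epsilon\to a_-=a_++\sigma^2\mu+\theta$. We fix $\epsilon$ so that
$$a_++\sigma^2\mu+\epsilon\mu^2\psi'(1)<a_\epsilon.\tag{3.13}$$

*Step 2: expansion in the large factors.* Fix $s\in(0,1]$ with $\psi(1+2s)<\infty$. For $A\ge2$, let $T_0,F_0$ be the restrictions of $T,F$ to $[0,A]$, and let $T_1=T-T_0$, $F_1=F-F_0$. Put
$$\Psi_j=\frac{\psi^{(j)}(F_0)}{j!},\qquad\Omega=\sum_{j\ge0}s^j\Psi_j=\psi(F_0+s\delta_0),\qquad v=\frac3s\,T\,1_{[A-1,\infty)}.$$
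The measure $\Omega$ has mass at most $\psi(1+s)$. It has an exponential moment, because $F_0$ has bounded support. We expand
$$W=\sum_{i=0}^2\sum_{j\ge0}\binom2i\,T_0^{(2-i)*}*\Psi_j*T_1^{i*}*F_1^{j*}.$$

Integration by parts gives $F*q=q+\epsilon(V-T)$. Thus
$$F_1*q\le q+\epsilon V,\qquad T_1*q\le V.$$
We use these bounds for the terms with $i+j=1$.

Next, $q(x-y)\le3\int_{y-1}^yq(x-u)\,du$, and $F_1(u,u+1]\le T(u)1_{\{u\ge A-1\}}$. Hence $F_1*q\le s\,v*q$, and by iteration $F_1^{j*}*q\le s^jv^{j*}*q$. We use this, together with $T_1\le v$ and $s^j\Psi_j\le\Omega$, for the terms with $i+j\ge2$. The result is
$$W*q\le CJ+\big(2T_0*\Psi_0+\epsilon\,T_0^{2*}*\Psi_1\big)*V+(\delta_0+T_0)^{2*}*\Omega*q*\sum_{d\ge2}v^{d*}.$$

Substituting into (3.12), we obtain
$$V\le CJ+\lambda*V+\omega_0*\sum_{d\ge2}v^{d*},\qquad\lambda,\omega_0\in\mathcal A.$$
By (3.13), $\langle\lambda\rangle$ is at most a constant smaller than one that does not depend on $A$. The mass $\langle\omega_0\rangle$ is also bounded independently of $A$.

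Since $V$ is bounded, we may iterate the term $\lambda*V$. By Lemma 3.3(2), $\sum_{n\ge0}\lambda^{n*}\in\mathcal A$. Using the last inequality in (3.11), we arrive at
$$v\le C_AJ+\omega*\sum_{d\ge2}v^{d*},\qquad\omega\in\mathcal A,\quad\langle\omega\rangle<M,\tag{3.14}$$
where $M$ does not depend on $A$.

*Step 3: a majorant.* Put $u=\min(v,C_AJ)$. Then (3.14) remains true with $u$ in place of $C_AJ$.

Let $\Phi(y,z)=\sum_{i\ge1,j\ge0}c_{ij}y^iz^j$ be the formal solution of $\Phi=y+z\sum_{d\ge2}\Phi^d$. Its coefficients are non-negative. By the implicit function theorem, $\Phi(y_0,M)<\infty$ for some $y_0>0$. Since $T$ is integrable, we can choose $A$ so that $\langle u\rangle\le\langle v\rangle<y_0$. Lemma 3.3 then gives
$$\tilde v:=\sum_{i,j}c_{ij}\,u^{i*}*\omega^{j*}\le C_A\sum_{i,j}c_{ij}\,u^{(i-1)*}*\omega^{j*}*J\le C\,\Phi(y_0,M)\,J.$$
By construction, $\tilde v=u+\omega*\sum_{d\ge2}\tilde v^{d*}$.

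Both $v$ and $\tilde v$ vanish on $[0,1)$. So at a point $x$, the terms with $d\ge2$ involve only their values on $[0,x-1]$. Induction on $n$ gives $v\le\tilde v$ on every interval $[0,n)$. Hence $T\le CJ$. ∎

**Proof of Theorem 2.1.**

*(1)⇒(3).* Let $\ell=\limsup T/J$, which is finite by Lemma 3.5. By Lemma 3.2 it suffices to show that $\ell=1/\theta$.

Choose $z_n\to\infty$ with $T(z_n)/J(z_n)\to\ell$. Choose $y_n\to\infty$ so slowly that $x_n:=z_n-y_n\to\infty$ and $J(x_n)\sim J(z_n)$. For fixed $y$ we eventually have $T(x_n+y)\ge T(z_n)$. Together with the definition of $\ell$, this gives $T(x_n+y)/J(x_n)\to\ell$ for every real $y$.

Take $g=g_1=w_n=J$. Since $b(x)\le J(x-1)-J(x)=o(J(x))$, the measures $T,J,F,b,B^+$ all belong to $\mathcal D$, with
$$DT=\ell\Lambda,\qquad DJ=\Lambda,\qquad DF=Db=DB^+=0.$$
By Lemma 3.4, $DW=2\mu\psi(1)\ell\Lambda=\sigma^2\mu\ell\Lambda$. Applying $D$ to (3.6) gives $a_-\ell=1+a_+\ell+\sigma^2\mu\ell$, that is, $\theta\ell=1$.

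*(2)⇒(3).* Take $g=g_1=w_n=T$ and any $x_n\to\infty$. By Lemma 3.2, $Ab(x)\le J(x-A)\le CT(x-A)$ for $x\ge A$. As $A$ is arbitrary, $b=o(T)$. Thus $DT=\Lambda$ and $DF=Db=DB^+=0$, and (3.6) gives $DJ=\theta\Lambda$. Since $J$ is monotone, $J(x_n)/T(x_n)\to\theta$.

*(3)⇒(1), (2), (4).* By Lemma 3.2, $F(x-1,x]=o(T(x))$. So $T$ and $J$ are long-tailed, which gives (4).

In (3.6) we have $k*T\le a_-T$ and $b*T\ge(a_+-o(1))T$. Therefore
$$B*\psi(F)*T*T\le(\sigma^2\mu+o(1))\,T.$$
The convolution of two long-tailed densities on $[0,\infty)$ is long-tailed [2]. So by Fatou's lemma the left side is at least $(\sigma^2/2-o(1))\,T*T$. Hence $\limsup T*T/T\le2\mu$.

On the other hand, $T*T(x)\ge2T(x)\int_0^{x/2}T$. Thus $F\in\mathscr S^*$. By (3.7) and $J\sim\theta T$, also $B_I\in\mathscr S^*$.

*(4)⇒(3).* Since $J$ is integrable, $\mu<\infty$. By Proposition 2.3, $\theta>0$ and the limit equals $1/\theta$. ∎

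For the local theorem we take $g=J$ and $g_1=b$.

**Lemma 3.6.** *Let $\theta>0$ and $B_I\in\mathscr S_2$. Let $x_n\to\infty$ and $w_n\in\mathcal W$ satisfy*
$$w_n\ge b,\qquad\sup_n\|F\|_{w_n}<\infty,\qquad b(x_n)/w_n(x_n)\to\gamma.$$
*Then every vague limit point $\nu$ of $F(x_n+\cdot)/w_n(x_n)$ is invariant under $\mathbb G$, and $\nu(0,t]=\gamma t/\theta$ for all positive $t\in\mathbb G$.*

**Proof.** By Proposition 2.1, $J$ and $b$ belong to $\mathcal R(J)$. By Lemma 3.5, $T\le CJ$. After passing to a subsequence, $F$, $b$ and $B^+$ belong to $\mathcal D$, with
$$DF=\nu,\qquad Db=\gamma\Lambda,\qquad DB^+=0.$$

We first compute $DR_2$ from (3.3). By Proposition 2.1, $T(x/2)^2=o(b(x))$. The integral in (3.3) is the density of $y+z$ under the measure $T(y)\,dy\otimes F(dz)$ restricted to $\{y<z\}$. By (3.10), its $w$-norm is at most $C\|F\|_w$ for all $w\in\mathcal W$, and the part with $y\ge A$ has $w$-norm at most $C\varepsilon(A)\|F\|_w$. The part with $y<A$ converges as in the proof of Lemma 3.4. Hence
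$$R_2\in\mathcal D,\qquad DR_2=2\,T*\nu.$$

On $(0,\infty)$ we have $F=B*\phi(F)$, so $\nu=B*\phi'(F)*\nu$. The theorem of Choquet and Deny [5] states that a bounded continuous solution of $f=P*f$, with $P$ a probability measure, is invariant under translation by the support of $P$. Apply it to the convolutions of $\nu$ with continuous functions of compact support.

Since $\phi'(F)$ has an atom at zero, the support of $B*\phi'(F)$ contains that of $B$. So $\nu$ is $\mathbb G$-invariant. Consequently there is $\ell\ge0$ with $\nu(y,y+t]=\ell t$ for all real $y$ and all positive $t\in\mathbb G$.

Now apply $D$ to (3.5), using $R=R_2*\psi(F)$:
$$k*\nu=b*\nu+\gamma\Lambda+B*\{2\,T*\psi(F)+R_2*\psi'(F)\}*\nu.$$
Evaluate both sides on $(0,t]$ and recall that $\langle R_2\rangle=0$. This gives $a_-\ell=a_+\ell+\gamma+\sigma^2\mu\ell$, so $\ell=\gamma/\theta$. ∎

**Proof of Theorem 2.2.**

*(1)⇒(2).* By Proposition 2.1 and Lemma 3.5, the numbers $M_n=\|F\|_{b+J/n}$ are finite. They increase to $\|F\|_b$.

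Suppose that $M_n\to\infty$. Put $w_n=M_n(b+J/n)$ and choose $x_n$ with $F[x_n,x_n+1]\ge w_n(x_n)/2$. Then $b(x_n)\le2/M_n$, so $x_n\to\infty$. Since $\|F\|_{w_n}=1$, a vague limit point $\nu$ exists, and $\nu[0,1]\ge1/2$. But Lemma 3.6 applies with $\gamma=0$ and gives $\nu=0$. This contradiction shows that $\|F\|_b<\infty$.

We may therefore apply Lemma 3.6 with $w_n=b$, $\gamma=1$ and any sequence $x_n\to\infty$ in $\mathbb G$. If $\mathbb G=\mathbb R$, every limit point equals $\Lambda/\theta$. If $\mathbb G=d\mathbb Z$, every limit point has mass $d/\theta$ at each point of $\mathbb G$. As $b$ is long-tailed, (2.4) follows in both cases.

*(2)⇒(3)* is trivial.

*(3)⇒(1).* Fix a positive $t\in\mathbb G$. Comparing the hypothesis for $t$ and for $2t$ gives $b(x+t)\sim b(x)$, so $b$ is long-tailed. Summation gives $T\sim cJ$. By Theorem 2.1, $\theta>0$ and the constant is $1/\theta$. By (3.8), $T^2=o(b)$. In view of Proposition 2.1, it remains to prove that $I_A=o(b)$.

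For real $x$ write $[f](x)=t^{-1}\int_x^{x+t}f$ and $h(x)=t^{-1}F(x,x+t]$, so that $h\sim b/\theta$. Set $\Pi=0$ on $(-\infty,0)$. Averaging (3.5) and using (3.4), we get on $[0,\infty)$
$$k*h\ge b*h+B*[\Pi]-\tfrac12\sigma^2\,B*[T^2].\tag{3.15}$$

By dominated convergence, $k*h\sim a_-b/\theta$. In $b*h=[b*F]$, keep only the parts where one of the two variables is bounded. This gives
$$b*h\ge(1+a_+/\theta-o(1))\,b.$$

For each $\delta>0$ there is $K$ with $T^2\le\delta b+1_{[0,K]}$. On $[0,\infty)$ we have $B*[b]\le B^+*[b]\le p_0^{-1}\,b*h$, and also $B[x-K,x+t]=o(b(x))$. Hence $B*[T^2]=o(b*h)$. So (3.15) yields
$$B*[\Pi]\le(\sigma^2\mu/\theta+o(1))\,b.\tag{3.16}$$

We now show that configurations with one large summand already exhaust this bound. For $u>2A$ put
$$\Pi_1(u)=E\big[F(u-Z,u];\,Z\le A\big],\qquad\Pi_2(u)=P\big(X_1,X_2\in(A,u],\ X_1+X_2>u\big),$$
and set both to zero for $u\le2A$.

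By (3.1), $\Pi_1(u)$ is the total probability of the disjoint events $\{i\le N,\ S_N-X_i\le A,\ X_i\le u<S_N\}$. Choose $n\ge2$ with $p_n>0$. Consider the event that $N=n$, $X_3=\dots=X_n=0$, and $X_1,X_2$ are as in $\Pi_2(u)$. It is disjoint from the previous events. Therefore
$$\Pi\ge\Pi_1+p_nF\{0\}^{n-2}\,\Pi_2.$$
For fixed $A$ and $u\to\infty$,
$$[\Pi_1](u)=E\Big[\int_0^Zh(u-y)\,dy;\ Z\le A\Big]\sim\theta^{-1}E[Z;Z\le A]\,b(u).$$
Since $EZ=\sigma^2\mu$, Fatou's lemma and (3.16) give
$$B*[\Pi_2]=o(b).\tag{3.17}$$

It remains to compare $\Pi_2$ with $I_A$. For $u>2A$,
$$\Pi_2(u)\ge\int_{(u/2,u-A]}\{T(u-z)-T(u)\}\,F(dz),\qquad\Pi_2(u)\ge F(u/2,u]^2.$$
It follows that, for large $u$,
$$2\Pi_2(u)+T(u)^2\ge\int_{(u/2,u-A]}T(u-z)\,F(dz)\ge c\,I_{A+t}(u),$$
with $c$ independent of $A$. For the last step, cut the range into intervals of length $t$ and use $h\sim b/\theta$, $T\ge cJ$ and $J(y+t)\ge cJ(y)$.

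Fix $K$ with $P(|\xi|\le K)>0$. For $x\le u\le x+2K+t$ we have $I_{A+t}(u)\ge cI_{A+t}(x)$, because $b$ is long-tailed and monotone. Hence, for large $x$,
$$B*[\Pi_2](x+K)\ge c\,I_{A+t}(x)-T(x)^2.$$
Together with (3.17), this gives $I_A=o(b)$. ∎

**Proof of Corollary 2.1.** Here $\mathbb G=\mathbb Z$, $\theta=\sqrt\Theta$ and $J(n)=\sum_{j>n}P(L>j)$. So (1) and (2) follow from the two theorems.

By [8, Sections 2.1 and 4], $X_\infty$ is distributed as the supremum of a random walk with steps $\xi+Z$. These steps have mean $-\theta$. By Theorem 2.1, $F\in\mathscr S^*$ and $b=o(T)$. Chistyakov's theorem therefore gives
$$P(\xi+Z>x)\sim\sigma^2T(x)\sim\sigma^2J(x)/\theta.$$
Thus the law of $\xi+Z$ belongs to $\mathscr S^*$. By (1.3), $P(X_\infty>x)\sim\sigma^2\theta^{-2}\int_x^\infty J$, which is (3). ∎

**Verification of Example 2.1.** The function $b_0$ is continuous, non-increasing and long-tailed. On the $n$th exceptional interval, the denominator in its definition is concave and agrees with $(x/s_n)^{5/2}$ at both ends. Hence $b_0(x)\le x^{-5/2}$ and $J(x)\le Cx^{-3/2}$.

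An interval $[x/2,x]$ meets at most one exceptional interval. So $b(x-y)/b(x)\le C(1+y)$ for $0\le y\le x/2$. Since $(1+y)b(y)$ is integrable, dominated convergence gives $B\in\mathscr S^*$.

In case (a),
$$J(s_n)\le Cs_n^{-5/2}\log^2s_n+C\big(s_nK_n^{2/5}\big)^{-3/2}=o(s_n^{-2}).$$
On the other hand, $J(y)\ge cs_n^{-3/2}$ for $0\le y\le3s_n/4$. By (3.6), Lemma 3.2 and $\psi(0)=p_0>0$,
$$a_-T(s_n)\ge(1-\delta)\,W(s_n+1)\ge c\,J*J(s_n+1)\ge c\,s_n^{-2}.$$
Thus $T(s_n)/J(s_n)\to\infty$.

In case (b), $J(x)\ge cx^{-3/2}/\log^2x$ for large $x$. Therefore
$$\int_0^{x/2}\{J(x-y)-J(x)\}J(y)\,dy\le b(x/2)\int_0^{x/2}yJ(y)\,dy\le Cx^{-2}=o(J(x)).$$
So $B_I\in\mathscr S^*$, and (2.3) holds.

Now put $y_n=\log^3s_n$ and $x_n=s_n+y_n$. Then $b(x_n)=b(s_n)/K_n$, and
$$\frac{I_0(x_n)}{b(x_n)}\ge K_n\int_{y_n}^{2y_n}J(y)\,dy\ge\frac{c\,(\log s_n)^{1/2}}{(\log\log s_n)^2}\to\infty.$$
By Proposition 2.1, $B_I\notin\mathscr S_2$. By Theorem 2.2, (2.4) fails. ∎

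## References

[1] S. Asmussen and S. Foss, Regular variation in a fixed-point problem for single- and multiclass branching processes and queues. arXiv:1709.05140.

[2] S. Asmussen, S. Foss and D. Korshunov, Asymptotics for sums of random variables with local subexponential behaviour. *J. Theoret. Probab.* 16 (2003), 489–518.

[3] S. Asmussen, V. Kalashnikov, D. Konstantinides, C. Klüppelberg and G. Tsitsiashvili, A local limit theorem for random walk maxima with heavy tails. *Statist. Probab. Lett.* 56 (2002), 399–404.

[4] V. P. Chistyakov, A theorem on sums of independent positive random variables and its applications to branching random processes. *Theory Probab. Appl.* 9 (1964), 640–648.

[5] G. Choquet and J. Deny, Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* 250 (1960), 799–801.

[6] J. Chover, P. Ney and S. Wainger, Functions of probability measures. *J. Analyse Math.* 26 (1973), 255–302.

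[7] A. Contat, Sharpness of the phase transition for parking on random trees. arXiv:2012.00607.

[8] N. Curien and O. Hénard, The phase transition for parking on Galton–Watson trees. arXiv:1912.06012.

[9] D. Denisov, S. Foss and D. Korshunov, On lower limits and equivalences for distribution tails of randomly stopped sums. *Bernoulli* 14 (2008), 391–404.

[10] S. Foss and D. Korshunov, Lower limits and equivalences for convolution tails. *Ann. Probab.* 35 (2007), 366–383.

[11] S. Foss and S. Zachary, The maximum on a random time interval of a random walk with long-tailed increments and negative drift. *Ann. Appl. Probab.* 13 (2003), 37–53.

[12] C. Goldschmidt and M. Przykucki, Parking on a random tree. arXiv:1610.08786.

[13] O. D. Jones, Runoff on rooted trees. arXiv:1807.08803.

[14] C. Klüppelberg, Subexponential distributions and integrated tails. *J. Appl. Probab.* 25 (1988), 132–141.

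[15] D. Korshunov, On distribution tail of the maximum of a random walk. *Stochastic Process. Appl.* 72 (1997), 97–103.

[16] M.-L. Lackner and A. Panholzer, Parking functions for mappings. *J. Combin. Theory Ser. A* 142 (2016), 1–28.

[17] J. Lin, Second order subexponential distributions with finite mean and their applications to subordinated distributions. arXiv:1011.3642.

[18] E. Omey and E. Willekens, Second-order behaviour of distributions subordinate to a distribution with finite mean. *Comm. Statist. Stochastic Models* 3 (1987), 311–342.

[19] A. G. Pakes, On the tails of waiting-time distributions. *J. Appl. Probab.* 12 (1975), 555–564.

[20] N. Veraverbeke, Asymptotic behaviour of Wiener–Hopf factors of a random walk. *Stochastic Process. Appl.* 5 (1977), 27–37.

[21] T. Watanabe, Second order subexponentiality and infinite divisibility. arXiv:2001.10671.
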